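# Confidence Intervals for Policy Evaluation without Variance Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal confidence intervals for adaptive experiments rest on a variance convergence condition, which is either assumed or enforced by reweighting at some loss of precision. We replace it with a condition that is necessary and sufficient. The studentized adaptively weighted estimator of Hadad et al. (2021) is asymptotically normal under all local shifts of the arm value if and only if the distribution of its variance does not respond to those shifts. The variance need not converge in any sense. If the condition fails and the variance is bounded away from zero, the usual interval undercovers at some shift and some level. We then study the variance-minimizing weights, which the earlier theorem does not generally cover. For every monotone algorithm that pulls an arm at least $n$ times, and outcomes from an exponential family, these weights give an approximately normal statistic outside a set of arm values of measure $O(n^{-1/2})$. This order is sharp. We also give results for treatment effects.

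## 1 Introduction

An adaptive experiment lets the outcomes decide how much data each treatment receives, so the variance of an estimator is itself random. The central limit theorem of Hadad et al. (2021, Theorem 2) requires this randomness to disappear in the limit, and its authors construct evaluation weights that make it do so. The weights that minimize variance, which essentially give the sample mean, generally fall outside the theorem. Later work verifies variance convergence one algorithm at a time, or relaxes it to convergence in probability to a random limit.

Two examples suggest that convergence is not what matters. In both, all outcomes are standard normal. The first is the two-stage trial of Hadad et al. Two arms are randomized equally for $T/2$ periods, and the leader then receives 90% of the assignments. The second is a safety rule. An arm is pulled until it yields an outcome below $\Phi^{-1}(1/n)$, where $1\ll n\ll T$, and is then dropped.

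In each example the sample size is driven by the outcomes and stays random to first order. It is near $0.3T$ or $0.7T$ in the first, and approximately exponential with mean $n$ in the second. Yet the studentized sample mean is asymptotically normal in the second example and not in the first. The difference appears when we move the arm value by about one standard error. This changes the odds of the two sample sizes in the trial, but it leaves the exponential limit of the safety rule as it was.

We show that this distinction is exact, for general weights and algorithms (Theorem 1). Sufficiency adapts a classical argument about random information. The main new step is necessity: a variance that responds to the arm value cannot be hidden by cancellation, even in a two-sided interval.

This view also yields results that need no analysis of a particular algorithm. If better outcomes never reduce an arm's sample size, then that sample size can respond strongly only on a small set of arm values. Outside this set, ordinary intervals for arm values and treatment effects are approximately correct (Theorems 4 and 6). Section 5 compares these results with earlier work.

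## 2 Policy Evaluation without Variance Convergence

In period $t\le T$, an algorithm assigns an arm $W_t$ with probabilities $e_t(w)$ determined by the history $H^{t-1}$, and we observe $Y_t=Y_t(W_t)$. The vectors of potential outcomes are independent and identically distributed. The algorithm may change with $T$.

We fix an arm $w$ and omit it from the notation. It has value $Q$ and outcome variance $\sigma^2\in(0,\infty)$. Let $I_t=1\{W_t=w\}$ and $N_T=\sum_t I_t$. Throughout, $\xi$ is standard normal, with density $\phi$ and distribution function $\Phi$. Undefined statistics are set to zero.

### 2.1 Weighted scores and local shifts

Suppose that $e_t>0$. Given history-adapted weights $h_t\ge0$ and estimates $\hat m_t$, Hadad et al. use

$$
\hat\Gamma_t=\hat m_t+\frac{I_t}{e_t}(Y_t-\hat m_t),\qquad
\hat Q_T=\frac{\sum_t h_t\hat\Gamma_t}{\sum_t h_t},\qquad
\widehat{\mathrm{se}}_T^{\,2}=\frac{\sum_t h_t^2(\hat\Gamma_t-\hat Q_T)^2}{(\sum_t h_t)^2}.
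$$

Put

$$
a_t=h_t/e_t,\qquad V_T=\sum_t h_t^2/e_t .
$$

Multiplying all weights by a constant leaves the estimate and its standard error unchanged. We choose a deterministic scale that makes $V_T$ of order one. Variance convergence then reads $V_T\to1$.

To shift the arm value, take densities $p_u$ relative to the arm's outcome distribution that have mean $Q+u$ for small $u$ and satisfy

$$
\frac{p_u(y)-1}{u}\to\frac{y-Q}{\sigma^2}\quad\text{in }L_2\text{ as }u\to0. \tag{1}
$$

Outside a small neighborhood of zero, set $p_u=1$. For Gaussian or Bernoulli outcomes we can simply move the mean. In general we can use $p_u=1+u\,b_u/E[b_u(Y)(Y-Q)]$, where $b_u(y)$ is $y-Q$ clipped at $\pm|u|^{-1/2}$ and then centered.

For $\lambda\in\mathbb R$, let $P_T^\lambda$ be the law of the experiment when a pull of the arm in period $t$ draws from $p_{\lambda\sigma a_t}$. Thus $P_T^0$ is the original experiment. We center the statistic at the $h_t$-weighted average of the shifted values $Q+\lambda\sigma a_t$:

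$$
Q_T^\lambda=Q+\frac{\lambda\sigma V_T}{\sum_t h_t},\qquad
Z_T^\lambda=\frac{\hat Q_T-Q_T^\lambda}{\widehat{\mathrm{se}}_T}.
$$

For the variance-minimizing weights $h_t=e_t/\sqrt n$, these are the usual local alternatives, with constant arm value $Q_T^\lambda=Q+\lambda\sigma/\sqrt n$.

### 2.2 An exact condition for normal test statistics

**Assumption 1 (Scale).** Under each $P_T^\lambda$, both $V_T$ and $1/V_T$ are bounded in probability.

**Assumption 2 (Negligibility).** Under $P_T^0$, for every $\epsilon>0$,

$$
\sum_t\frac{h_t^2}{e_t}1\{a_t>\epsilon\}\xrightarrow{p}0,\qquad
\sum_t\frac{h_t^2}{e_t}(\hat m_t-Q)^2\xrightarrow{p}0 .
$$

We say that two sequences of laws *merge* if their integrals of each bounded continuous function differ by $o(1)$.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) Variance ancillarity: for every $\lambda$, the laws of $V_T$ under $P_T^\lambda$ and $P_T^0$ merge.*
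- *(b) Under $P_T^0$, the law of $(Z_T^0,V_T)$ merges with that of $(\xi,V_T)$, where $\xi$ is independent of $V_T$.*
- *(c) For every $\lambda$, $Z_T^\lambda\xrightarrow{d}\mathcal N(0,1)$ under $P_T^\lambda$.*
- *(d) For every $\lambda$, the law of $|Z_T^\lambda|$ under $P_T^\lambda$ merges with that of $|Z_T^0|$ under $P_T^0$.*

*If $P_T^0(V_T\ge v_0)\to1$ for some $v_0>0$, they are also equivalent to*

- *(e) Coverage: $\liminf_T P_T^\lambda(|Z_T^\lambda|\le z)\ge2\Phi(z)-1$ for every $\lambda$ and every $z>0$.*

*When $h_t=e_t/\sqrt n$ with $n\to\infty$, the same holds for the sample mean with its usual standard error. In that case Assumption 2 is not needed, the propensities may vanish, and $N_T/n$ may replace $V_T$ throughout.*

With a consistent $\hat m_t$, the hypotheses of Hadad et al.'s Theorem 2 imply Assumptions 1 and 2 and condition (a); see Appendix A.2. Theorem 1 therefore contains that result, using two moments instead of $2+\delta$ and no separate infinite sampling assumption. Appendix A gives a version for arbitrary martingale scores, which also accommodates an inconsistent $\hat m_t$.

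Parts (d) and (e) show what is lost when (a) fails. No table of critical values, normal or otherwise, is then correct at all levels and shifts. If $V_T$ is bounded below, the normal intervals are not merely inexact: some of them undercover.

### 2.3 Using the variance-minimizing weights

We now ask when the sample mean can be used. Let $Z_T=\sqrt{N_T}(\bar Y_T-Q)/\hat\sigma_T$, where $\bar Y_T$ and $\hat\sigma_T^2$ are the empirical mean and variance of the arm's outcomes.

It helps to draw the outcomes in advance. Give each arm an independent stack of independent draws, and let its $i$th pull reveal the $i$th entry. Collect the algorithm's randomization in an independent seed. This does not change the law of the data (Lattimore and Szepesvári, 2020, Section 4.6).

Call an algorithm *monotone* if it can be implemented so that, for a fixed seed, raising an entry of one stack never lowers that arm's final count and never raises another arm's final count.

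**Proposition 2.** *The following algorithms are monotone.*

1. *Any two-arm algorithm for which $e_t(1)$ is a function of $t$ and the two revealed stacks, nondecreasing in the entries of the first and nonincreasing in those of the second.*
2. *Any algorithm, with any number of arms, that pulls the arm of highest index and breaks ties in a fixed order. Each index may depend on $T$ and the arm's own revealed stack, and must be nondecreasing in its entries.*

The first class includes UCB1, $\epsilon$-greedy, and Gaussian or Bernoulli Thompson sampling with or without a floor. The second includes horizon-tuned UCB and MOSS.

For monotone algorithms, variance ancillarity is necessary even for normality at a single distribution.

**Proposition 3.** *Suppose the algorithm is monotone and $P_T^0(n\le N_T\le Cn)\to1$, with $n\to\infty$ and $C$ constant. Then $Z_T\xrightarrow{d}\mathcal N(0,1)$ under $P_T^0$ if and only if $N_T/n$ satisfies (a).*

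The next result assumes nothing about the scale or limiting behavior of $N_T$ beyond a lower bound. Let the arm's distribution belong to a nondegenerate natural exponential family, $F_\theta(dy)\propto e^{\theta y}F(dy)$. Index the family by its mean $Q$, and let $\mathcal I$ be a compact interval in the interior of the range of means. The other arms are arbitrary and held fixed.

**Theorem 4.** *Let $f$ be three times continuously differentiable with compact support. There is a constant $C$, depending only on $f$, the family and $\mathcal I$, such that for every monotone algorithm, every $T$ and every integer $n\ge2$,*

$$
\int_{\mathcal I}\big|E_Qf(Z_T)-Ef(\xi)\big|\,dQ\le C\left(\frac1{\sqrt n}+\int_{\mathcal I}P_Q(N_T<n)\,dQ\right). \tag{2}
$$

*In particular, if $N_T\to\infty$ in probability for almost every $Q\in\mathcal I$, then*

$$
\int_{\mathcal I}\sup_x|P_Q(Z_T\le x)-\Phi(x)|\,dQ\to0 .
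$$

When $N_T\ge n$, the arm values at which the error in (2) exceeds $\eta$ have measure at most $C/(\eta\sqrt n)$. Under the floor $e_t\ge ct^{-\alpha}$, $\alpha<1$, used by Hadad et al., the right side of (2) can be made $O(T^{-(1-\alpha)/2})$. The theorem also covers deterministic algorithms and logarithmic sample sizes.

## 3 Estimating Treatment Effects

Let $\Delta=Q(1)-Q(2)$. Hadad et al. (2021, Theorem 4) obtain normality for a difference of arm estimates by assuming variance convergence for each arm and a deterministic limit for the ratio of their variances. We remove both assumptions for the difference in sample means $\hat\Delta_T$, in two settings. Write

$$
Z_T^\Delta=\frac{\hat\Delta_T-\Delta}{\{\hat\sigma_T^2(1)/N_T(1)+\hat\sigma_T^2(2)/N_T(2)\}^{1/2}},\qquad
J_T=\left\{\frac{\sigma^2(1)}{N_T(1)}+\frac{\sigma^2(2)}{N_T(2)}\right\}^{-1}.
$$

The first result is again an exact condition. It involves only $J_T$, so the individual counts are free to respond to the arm values.

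**Theorem 5.** *Suppose there are two arms with Gaussian outcomes, and adding a constant to all outcomes leaves the propensities unchanged. Suppose also that $P(\min_wN_T(w)\ge cT)\to1$ for some $c>0$. Let $P_T^\lambda$ raise $Q(1)$ by $\lambda/\sqrt T$, let $Z_T^\lambda$ be $Z_T^\Delta$ centered at the resulting effect, and put $V_T=J_T/T$. Then statements (a)–(e) of Theorem 1 are equivalent.*

The second allows any number of arms and places no restriction on the ratio of sample sizes.

**Theorem 6.** *Let the algorithm be monotone, and let arms 1 and 2 belong to exponential families as in Theorem 4, with values in $\mathcal I_1\times\mathcal I_2$. Suppose that both counts tend to infinity in probability for almost every pair of values. Then*

$$
\int_{\mathcal I_1\times\mathcal I_2}\sup_x|P_Q(Z_T^\Delta\le x)-\Phi(x)|\,dQ\to0 .
$$

## 4 Worked Examples

All outcomes in this section are Gaussian with unit variance.

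**The two-stage trial.** If $Q(1)=\lambda/\sqrt T$ and $Q(2)=0$, the limit of $N_T(1)/T$ is $0.7$ with probability $\Phi(\lambda/\sqrt8)$ and $0.3$ otherwise. Condition (a) fails, so the usual interval for $Q(1)$ undercovers at some shift and level. However, $J_T/T\to0.21$ on both branches. By Theorem 5, the usual interval for $\Delta$ is correct at every local shift, although neither count nor their ratio has a deterministic limit.

**The safety rule.** Under a shift of $\lambda/\sqrt n$, each pull triggers the rule with probability $\Phi(\Phi^{-1}(1/n)-\lambda/\sqrt n)\sim1/n$. Hence $N_T/n$ is asymptotically standard exponential for every $\lambda$, and Theorem 1 gives normality.

**Sharpness of Theorem 4.** Pull an arm $n$ times, and pull it $3n$ more times exactly when $\sqrt n$ times its sample mean lies in a set $B$. All other periods go to a second arm. The law of $U=\sqrt{N_T}(\bar Y_T-Q)$ depends only on $x=\sqrt nQ$, and does so continuously. Direct calculation gives

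$$
EU=-\tfrac12\frac{d}{dx}P(\xi+x\in B).
$$

Estimating the variance changes $Ef(U)$ by $O(n^{-1/2})$, as shown in Appendix B.3.

For $B=(0,\infty)$, the algorithm is monotone and $U$ is not standard normal at $x=0$. Some $f$ therefore has error bounded away from zero on a window of arm values of length $\asymp n^{-1/2}$. The order in (2) is sharp.

For $B=\{x:\sin x>0\}$, the law of $U$ is periodic in $x$ and again has nonzero mean at $x=0$. The integrated error then does not vanish, so monotonicity cannot simply be dropped.

## 5 Related literature

Most existing results give sufficient conditions for normality. Stability, due to Lai and Wei (1982), has been verified for UCB (Khamaru and Zhang, 2024), optimistic Thompson sampling (Yan and Zhong, 2026) and regularized algorithms (Halder et al., 2026). Shen et al. (2026) require it only in the direction of the target. Leiner et al. (2026, Theorem 3) allow convergence in probability to a random limit. Bibaut and Kallus (2024, Section 3.1.4) ask what determines the normality of a self-normalized statistic, and suggest that a sufficient condition of Hall and Heyde (1980) is close to tight. Theorem 1 answers this question for normality that persists under local shifts. A separate line of work enforces variance convergence without knowing the propensities (Khamaru et al., 2021; Ying et al., 2023).

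The closest earlier work concerns local asymptotic mixed normality. It is classical that a quadratic limit experiment is mixed normal exactly when the law of its information is free of the local parameter (Davies, 1985; Jeganathan, 1995; Le Cam and Yang, 2000; see also Sweeting, 1980). Our implications (a)$\Leftrightarrow$(b)$\Rightarrow$(c) carry this argument over to adaptively weighted scores. To our knowledge, the converses from (c), (d) and (e) are new. They start from the marginal law of the statistic, and their proof uses the Fourier slice argument for the Radon transform. The likelihood reduction behind Theorem 5 is due to Robbins and Siegmund (1974).

The same classical theory shows that mixed normality is typical across parameter values when the normalized information has a limit law at each of them. Theorems 4 and 6 require neither a limit law nor a normalization, and (2) is a finite-sample bound. Woodroofe (1986, 1989) shows that normal approximations are accurate when signed errors are averaged over the parameter. Our results bound the absolute error, which the periodic example shows to be a stronger property.

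Monotonicity conditions like ours were used to determine the sign of the bias by Nie et al. (2018) and Shin et al. (2019). We combine Stein's characterization of the normal law with a covariance bound from Newman (1980) to show that the bias of the standardized statistic controls its whole distribution. Derivative formulas for bias, such as (9) below, are familiar in sequential analysis (Liu and Hall, 1999).

## 6 Discussion

Normal inference after an adaptive experiment requires that the variance carry no local information about the arm value. Making the variance deterministic is one way to arrange this. For monotone algorithms, reweighting is needed only on a small set of arm values. That set often contains ties, so our results do not remove the case for variance-stabilizing weights when ties are plausible. Two questions remain open.

*Are constant shifts enough for general weights?* Unless $h_t\propto e_t$, the shifts in Theorem 1 depend on the history. We have not characterized the weights that give normality under constant shifts alone.

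*How far does Theorem 4 extend?* We have not shown that Thompson sampling with three or more arms is monotone. The proof of Theorem 6 uses monotonicity only to limit how much the law of the counts oscillates with the arm values, so weaker conditions may suffice.

## A Limit theorems for self-normalized scores

### A.1 Setting

We first state an exact result and then its asymptotic form.

**Lemma 7 (Rigidity).** *Let $(M,V)$ be random with $0<V<\infty$. Suppose $L_\lambda=\exp(\lambda M-\lambda^2V/2)$ has mean one for every real $\lambda$. Put $dP_\lambda=L_\lambda\,dP$ and $Z_\lambda=(M-\lambda V)/\sqrt V$. Each of the following implies that $M\mid V\sim\mathcal N(0,V)$ under $P$.*

- *(i) The law of $V$ under $P_\lambda$ does not depend on $\lambda$.*
- *(ii) The law of $|Z_\lambda|$ under $P_\lambda$ is the same for almost every $\lambda$.*
- *(iii) $V\ge v_0>0$, and $P_\lambda(|Z_\lambda|\le z)\ge2\Phi(z)-1$ for all $\lambda$ and all $z>0$.*

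*Conversely, if $M\mid V\sim\mathcal N(0,V)$, then (i) holds, and under every $P_\lambda$ the variable $Z_\lambda$ is standard normal and independent of $V$.*

**Theorem 8.** *Suppose each sequence $P_T^\lambda$ is contiguous to $P_T^0$. Suppose that under $P_T^0$ the pair $(M_T,\log V_T)$ is tight and*

$$
\log\frac{dP_T^\lambda}{dP_T^0}=\lambda M_T-\frac{\lambda^2}2V_T+o_p(1),\qquad
Z_T^\lambda=\frac{M_T-\lambda V_T}{\sqrt{V_T}}+o_p(1). \tag{3}
$$

*Then (a)–(d) of Theorem 1 are equivalent. If $P_T^0(V_T\ge v_0)\to1$ for some $v_0>0$, they are equivalent to (e).*

Martingales fit this setting. Let $x_t$ be a martingale difference array under $P_T^0$, and put $M_T=\sum_{t\le T}x_t$ and $V_t=\sum_{s\le t}E_{s-1}x_s^2$. Assume that $V_T$ is tight and that the conditional Lindeberg condition holds:

$$
\sum_tE_{t-1}\big[x_t^21\{|x_t|>\epsilon\}\big]\xrightarrow{p}0\quad\text{for every }\epsilon>0.
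$$

A *tilt* is a family $dP_T^\lambda=\prod_t(1+\ell_t)\,dP_T^0$, where the $\ell_t\ge-1$ are martingale differences satisfying

$$
E_{t-1}\ell_t^2\le c_\lambda E_{t-1}x_t^2,\qquad\sum_tE_{t-1}(\ell_t-\lambda x_t)^2\xrightarrow{p}0. \tag{4}
$$

One always exists: conditionally center $\lambda x_t1\{|\lambda x_t|\le1/4\}$.

**Lemma 9.** *For any tilt, $M_T$ is tight, $\sum_tx_t^2=V_T+o_p(1)$, and the first expansion in (3) holds. If $V_T$ is tight under $P_T^\lambda$, then $P_T^\lambda$ is contiguous to $P_T^0$. This is so whenever $V_T\to1$ in $P_T^0$-probability.*

### A.2 Specializing the general results

We use a standard consequence of Lenglart's inequality. If martingale differences $d_t$ satisfy $\sum_tE_{t-1}d_t^2=o_p(1)$, then $\sum_td_t$ and $\sum_td_t^2$ are $o_p(1)$. The same is true with $O_p$ throughout.

**Arm values (Theorem 1).** Take

$$
x_t=a_tI_t(Y_t-Q)/\sigma,\qquad\ell_t=I_t\{p_{\lambda\sigma a_t}(Y_t)-1\}.
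$$

Then $E_{t-1}x_t^2=h_t^2/e_t$. Splitting the periods according to whether $a_t$ exceeds a small constant gives the Lindeberg condition, by Assumption 2 and $\sigma^2<\infty$. Also,

$$
E_{t-1}(\ell_t-\lambda x_t)^2=\lambda^2\sigma^2\,r(\lambda\sigma a_t)^2\,h_t^2/e_t,
$$

where $r(u)$ is the $L_2$ error in (1). Since $r$ is bounded and tends to zero at the origin, the same split gives (4). Lemma 9 now supplies contiguity and the likelihood expansion.

Next, write $h_t(\hat\Gamma_t-Q)=\sigma x_t+d_t$, with $d_t=h_t(1-I_t/e_t)(\hat m_t-Q)$. Assumption 2 gives $\sum_tE_{t-1}d_t^2=o_p(1)$. Hence

$$
\sum_th_t(\hat\Gamma_t-Q)=\sigma M_T+o_p(1),\qquad\sum_th_t^2(\hat\Gamma_t-Q)^2=\sigma^2V_T+o_p(1).
$$

For every $\epsilon>0$ we have $\sum_th_t\ge\epsilon^{-1}\{V_T-o_p(1)\}$. Thus $\sum_th_t\to\infty$ and $\hat Q_T\to Q$ in probability. Since $\sum_th_t^2\le V_T$, we may replace $Q$ by $\hat Q_T$ in the sum of squares. This gives the second expansion in (3), and Theorem 8 applies.

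For the sample mean, set $a_t=n^{-1/2}$. Under any of the measures, $N_T/n$ is tight exactly when $V_T=\sum_te_t/n$ is: stop either sum when it passes a constant and compare expectations. In that case $N_T/n-V_T=o_p(1)$, because this martingale has conditional variance at most $V_T/n$. The strong law gives $\hat\sigma_T\to\sigma$ in probability, so (3) holds again.

**Variance convergence as a special case.** Under the hypotheses of Hadad et al., divide the weights by $(E\sum_th_t^2/e_t)^{1/2}$. Then $V_T\to1$, so Lemma 9 gives Assumption 1 and (a). Their Lyapunov condition gives the first half of Assumption 2, and hence $\max_th_t^2/e_t\to0$. If $\hat m_t$ is bounded and converges almost surely to $Q$, the second half follows by treating finitely many initial periods separately.

**Treatment effects (Theorem 5).** Restrict the measures to the assignments and the differences $Y_t-Y_1$. For a fixed assignment sequence, the product of propensities is constant along each line $y+b(1,\dots,1)$, $b\in\mathbb R$. Integrating the Gaussian density along this line gives $\exp\{-J_T(\hat\Delta_T-\Delta)^2/2\}$ times a factor free of the arm values.

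The restricted log likelihood ratio is therefore exactly $\lambda M_T-\lambda^2V_T/2$, with $M_T=\sqrt T\,V_T(\hat\Delta_T-\Delta)$. Contiguity holds because at most $T$ Gaussian observations are shifted by $\lambda/\sqrt T$. The assumption on the counts bounds $V_T$ above and below with probability tending to one. It also makes $M_T$ tight, by Kolmogorov's maximal inequality, and the sample variances consistent. Theorem 8 applies.

## B Proofs

### B.1 Proof of Lemma 7

The converse follows by tilting the conditional normal law. Under (i), $E[e^{\lambda M}\mid V]=e^{\lambda^2V/2}$ almost surely for all rational $\lambda$, which identifies that law.

**Condition (ii).** Put $s=V^{-1/2}$ and $y=M/V$. Then $Z_\lambda=(y-\lambda)/s$ and $L_\lambda=\phi(Z_\lambda)/\phi(Z_0)$. Define a measure on $(0,\infty)\times\mathbb R$ by

$$
\int g\,d\mu=E\big[g(s,y)\,s/\phi(Z_0)\big].
$$

We will show that $\mu$ is invariant under translations of $y$.

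Let $\nu$ be the common law of $|Z_\lambda|$, and let $G(\lambda,u)\ge0$ be even in $u$. We compute $\int E_\lambda[G(\lambda,Z_\lambda)/\phi(Z_\lambda)]\,d\lambda$ in two ways, first by substituting $\lambda=y-us$ and then by using (ii). This gives

$$
\int\!\!\int G(y-us,u)\,du\,\mu(ds,dy)=\int\!\!\int G(\lambda,u)\,d\lambda\,\frac{\nu(du)}{\phi(u)}. \tag{5}
$$

The identity extends to complex $G$ whenever the right side is finite for $|G|$. Taking $G=1\{|\lambda-y_0|\le2,\ |u|\le1\}$ yields

$$
\sup_{y_0}\int_{|y-y_0|\le1}\min(1,1/s)\,d\mu\le2/\phi(1). \tag{6}
$$

Now let $A\in C_c^\infty(\mathbb R)$ be even, let $B\in C_c^\infty(\mathbb R\setminus\{0\})$, and choose

$$
G(\lambda,u)=\int e^{i\omega\lambda}B(\omega)A(u\omega)|\omega|\,d\omega .
$$

This function is even and compactly supported in $u$. It decays rapidly in $\lambda$, uniformly in $u$, and its integral over $\lambda$ is zero. Moreover,

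$$
\int G(y-us,u)\,du=\hat A(s)\check B(y),
$$

where $\hat A(s)=\int e^{-ivs}A(v)\,dv$ and $\check B(y)=\int e^{i\omega y}B(\omega)\,d\omega$. By (5), $\int\hat A(s)\check B(y)\,d\mu=0$.

Consider the complex measure $\mu_A(dy)=\int\hat A(s)\,\mu(ds,dy)$. Since $\hat A$ decays rapidly, (6) bounds its variation uniformly over unit intervals. It is therefore tempered, and we have just shown that its Fourier transform is supported at zero. So $\mu_A$ has a polynomial density, which the uniform bound forces to be constant.

Fix $g\in C_c(\mathbb R)$ and $b\in\mathbb R$. It follows that the signed measure

$$
\tau(ds)=\int\{g(y+b)-g(y)\}\,\mu(ds,dy)
$$

annihilates $\hat A$ for every even $A$. By (6), its even extension to $\mathbb R$ is tempered. This extension annihilates $\hat A$ for every $A\in C_c^\infty(\mathbb R)$, so it is zero. Since $\tau$ lives on $(0,\infty)$, we get $\tau=0$.

Thus $\mu(ds,dy)=\pi(ds)\,dy$ for some measure $\pi$. The law of $(s,y)$ under $P$ is then $\pi(ds)\,s^{-1}\phi(y/s)\,dy$, which says that $M\mid V\sim\mathcal N(0,V)$.

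**Condition (iii).** Fix $z>0$ and define

$$
k(u)=\phi(u)\big[1\{|u|\le z\}-(2\Phi(z)-1)\big],\qquad
K(u)=\int_{|u|}^\infty(x-|u|)k(x)\,dx .
$$

Because $\int_0^\infty k=0$, the function $K$ is continuously differentiable and $K''=k$ weakly. Also $|k|\le\phi$ and $|K|\le\phi$. Hence

$$
\Psi(\lambda)=E\big[V^{-1}K(Z_\lambda)/\phi(Z_0)\big]
$$

is bounded by $1/v_0$. By Fubini's theorem, its second distributional derivative is

$$
E\big[k(Z_\lambda)/\phi(Z_0)\big]=P_\lambda(|Z_\lambda|\le z)-(2\Phi(z)-1)\ge0 .
$$

A bounded convex function on $\mathbb R$ is constant, so this difference vanishes for almost every $\lambda$. Applying this to all rational $z$ gives (ii). ∎

### B.2 Proofs of Theorem 8 and Lemma 9

**Theorem 8.** Every subsequence has a further subsequence along which $(M_T,V_T)$ converges under $P_T^0$ to some $(M,V)$ with $0<V<\infty$. By contiguity and Le Cam's third lemma, $EL_\lambda=1$, and the limit law under $P_T^\lambda$ is $P_\lambda$.

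Statements (a) and (d) imply conditions (i) and (ii) of Lemma 7, respectively, for every such limit. Statement (e), with the lower bound on $V_T$, implies (iii) by the portmanteau theorem. Statement (c) implies (d), and (b) gives $M\mid V\sim\mathcal N(0,V)$ directly. So each statement makes every subsequential limit conditionally normal. The converse part of Lemma 7 then gives all five. ∎

**Lemma 9.** Lenglart's inequality makes $M_T$ tight. Tightness of $V_T$ and the conditional Lindeberg condition give $\max_t|x_t|=o_p(1)$ and $\sum_tx_t^2-V_T=o_p(1)$ (Hall and Heyde, 1980, Theorem 2.23, after stopping before $V_t$ passes a large constant). By (4), $\sum_t(\ell_t-\lambda x_t)$ and $\sum_t(\ell_t-\lambda x_t)^2$ are $o_p(1)$. Expanding $\sum_t\log(1+\ell_t)$ to second order gives the first part of (3).

For contiguity, let $L^{(C)}=\prod_t(1+\ell_t1\{V_t\le C\})$. Since $V_t$ is predictable, $L^{(C)}$ has mean one. By (4), its second moment is at most $e^{c_\lambda C}$. The probability measure it defines agrees with $P_T^\lambda$ on $\{V_T\le C\}$, and so gives the complement the same mass. By the Cauchy–Schwarz inequality, for any event $F$,

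$$
P_T^\lambda(F\cap\{V_T\le C\})\le e^{c_\lambda C/2}P_T^0(F)^{1/2},\qquad
P_T^\lambda(V_T>C)\le e^{c_\lambda C/2}P_T^0(V_T>C)^{1/2}.
$$

The first bound gives contiguity when $V_T$ is tight under $P_T^\lambda$. The second, with $C=2$, gives that tightness when $V_T\to1$. ∎

### B.3 Monotone algorithms

**Proof of Proposition 2.** For the first class, pull arm 1 when an independent uniform seed $\zeta_t$ is at most $e_t(1)$. Compare two runs, the second with a higher first stack or a lower second stack. Whenever their counts agree, the second run pulls arm 1 if the first does. Otherwise its lead can shrink by at most one in a period. It therefore never falls behind.

For the second class we use running minima of the indices, as in Weber (1992). Include the tie-breaking order in all comparisons. Give the $(k+1)$th pull of an arm a priority equal to the smallest of its indices after $0,\dots,k$ pulls. An arm cannot move past a given index while another arm's index stays above it, so pulls occur in order of priority. Raising one stack moves that arm's pulls forward and preserves the relative order of all other pulls. This proves monotonicity. ∎

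**A covariance bound.** Let $\varepsilon_i$ be the standardized entries of the arm's stack, and put $U_k=k^{-1/2}\sum_{i\le k}\varepsilon_i$. With $c_k=1-\sqrt{k/(k+1)}$, we have

$$
U_{k+1}-U_k=-c_kU_k+\frac{\varepsilon_{k+1}}{\sqrt{k+1}},\qquad\frac1{2(k+1)}\le c_k\le\frac1k .
$$

Let $N=\max(N_T,n)$. Given the seed and the other stacks, $1\{N>k\}$ is a nondecreasing function of $\varepsilon_1,\dots,\varepsilon_k$. If $g$ is $L$-Lipschitz, the functions $LU_k\pm g(U_k)$ are nondecreasing as well. Harris's inequality states that nondecreasing functions of independent variables have nonnegative covariance. It gives

$$
\big|\operatorname{Cov}(1\{N>k\},g(U_k))\big|\le L\,b_k,\qquad b_k=E[1\{N>k\}U_k]\ge0. \tag{7}
$$

Summing the increments of $U_k$ from $n$ to $N$ also gives

$$
EU_N=-\sum_{k\ge n}c_kb_k\le0. \tag{8}
$$

**Proof of Theorem 4.** Put $g(u)=f''(u)-uf'(u)$. This function is Lipschitz, and $Eg(\xi)=0$. The third and fourth moments of $\varepsilon_1$ are bounded over $\mathcal I$. Since $1/(k+1)=2c_k-c_k^2$, Taylor's theorem gives

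$$
E[f(U_{k+1})-f(U_k)\mid\varepsilon_1,\dots,\varepsilon_k]=c_kg(U_k)+R_k,\qquad E|R_k|\le Ck^{-3/2}.
$$

For any $L$-Lipschitz $\psi$, the Wasserstein form of the Berry–Esseen theorem bounds $|E\psi(U_k)-E\psi(\xi)|$ by $3LE|\varepsilon_1|^3/\sqrt k$ (Chen et al., 2011, Chapter 3). Apply this to $f$ and $g$, sum the increments of $f(U_k)$, and use (7) and (8). We obtain

$$
|Ef(U_N)-Ef(\xi)|\le\frac C{\sqrt n}+C\sum_{k\ge n}\big(c_kb_k+k^{-3/2}\big)\le C'\big(n^{-1/2}-EU_N\big).
$$

The event $\{N=k\}$ involves only the first $k$ entries of the stack. Differentiating their density gives $\partial_\theta P(N=k)=\sigma\sqrt k\,E[1\{N=k\}U_k]$. As $dQ/d\theta=\sigma^2$,

$$
E_QU_N=\sigma(Q)\,\frac{d}{dQ}E_Q[N^{-1/2}]. \tag{9}
$$

By (8) this derivative has one sign, and $0\le N^{-1/2}\le n^{-1/2}$. Therefore

$$
\int_{\mathcal I}(-E_QU_N)\,dQ\le n^{-1/2}\max_{\mathcal I}\sigma .
$$

It remains to studentize. Let $\hat\sigma_k^2$ be the empirical variance of the first $k$ entries. Since $f$ and $uf'(u)$ are bounded, replacing $\sigma$ by $\hat\sigma_N$ changes $f(U_N)$ by at most $C|\hat\sigma_N^2/\sigma^2-1|$. The running means of $\varepsilon_i$ and $\varepsilon_i^2-1$ are reverse martingales, so Doob's $L_2$ inequality gives

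$$
E\sup_{k\ge n}|\hat\sigma_k^2/\sigma^2-1|\le Cn^{-1/2}.
$$

Finally, $N=N_T$ unless $N_T<n$. This proves (2).

For the last claim, dominated convergence lets us choose $n\to\infty$ so slowly that the right side of (2) vanishes. Distance from $\Phi$ in the supremum norm is controlled, to any fixed accuracy, by finitely many functions $f$. ∎

**Proof of Proposition 3.** We may take $C$ to be an integer. The event $\{n\le N_T\le Cn\}$ involves only the first $Cn$ entries of the stack. For $k\le Cn$, the likelihood ratio $\Lambda_k$ of the first $k$ entries under $P_T^\lambda$ is bounded in $L_2$, by (1). The event thus has probability tending to one under every shift. Assumption 1 holds, and Theorem 1 gives sufficiency.

For necessity, let $N$ be $N_T$ clipped to $[n,Cn]$. Then (7) and (8) still hold, and $EU_N^2\le C$ by Wald's identity. Normality therefore implies $EU_N\to0$, and so $n^{-1}\sum_{n\le k<Cn}b_k\to0$.

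Uniformly for these $k$, we have $\log\Lambda_k=\lambda\sqrt{k/n}\,U_k-\lambda^2k/(2n)+o_p(1)$. Fix $\epsilon>0$. Truncating the exponential of the leading terms approximates $\Lambda_k$ within $\epsilon+o(1)$ in $L_1$ by an $L_\epsilon$-Lipschitz function of $U_k$. By (7),

$$
|P_T^\lambda(N>k)-P_T^0(N>k)|=|\operatorname{Cov}(1\{N>k\},\Lambda_k)|\le L_\epsilon b_k+\epsilon+o(1).
$$

The sum of the left side over $k$, divided by $n$, is the Wasserstein distance between the two laws of $N/n$. It tends to zero, which proves (a). ∎

### B.4 Proof of Theorem 6

We round the counts, show that the rounded counts are ancillary at most parameter values, and then remove the rounding. We may integrate over the natural parameters $\theta=(\theta_1,\theta_2)$, since the Jacobian is bounded above and below.

Choose integers $n\to\infty$ with $\int P_\theta(\min_{w\le2}N_T(w)<n)\,d\theta\to0$. Fix $\epsilon\in(0,1)$. Let $\bar N_w$ be the smallest point of the grid $\{\lceil n(1+\epsilon)^j\rceil:j\ge0\}$ that is at least $N_T(w)$. For a grid pair $k=(k_1,k_2)$, put $q_k(\theta)=P_\theta(\bar N=k)$.

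**Ancillarity.** We claim that for every $\lambda\in\mathbb R^2$, with division taken coordinatewise,

$$
\int\sum_k\big|q_k(\theta+\lambda/\sqrt k)-q_k(\theta)\big|\,d\theta=O(n^{-1/2}). \tag{10}
$$

Generate the stacks from fixed uniform variables through their quantile functions. Exponential families are stochastically increasing, so raising $\theta_1$ raises the first stack. Then $\bar N_1$ increases and $\bar N_2$ decreases, and each pair $k$ is occupied on an interval of $\theta_1$. The indicator of an interval differs from its translate by $\lambda_1/\sqrt{k_1}$ on a set of length at most $2|\lambda_1|/\sqrt{k_1}$.

While $\bar N_1$ equals the $j$th grid point $k_1$, the count $N_T(1)$ changes by at most $k_1$. The other counts all move in the opposite direction and the total is $T$, so $N_T(2)$ also changes by at most $k_1$. Hence $\max(N_T(2),n)$ changes by a factor of at most $1+k_1/n$, and $\bar N_2$ takes at most $C_\epsilon(1+j)$ values.

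Shifting the first coordinate alone therefore contributes at most a constant multiple of

$$
|\lambda_1|\,n^{-1/2}\sum_{j\ge0}(1+j)(1+\epsilon)^{-j/2}=O(n^{-1/2}).
$$

The second coordinate is symmetric. Shifting one coordinate at a time, and integrating over a slightly larger rectangle, proves (10).

**Conditional normality.** Let $\bar U_w$ be the standardized sum of the first $\bar N_w$ entries of stack $w$. The event $\{\bar N=k\}$ involves only the first $k_w$ entries of each of the two stacks. A change of measure gives

$$
\frac{q_k(\theta+\lambda/\sqrt k)}{q_k(\theta)}
=E_\theta\Big[e^{\sum_w\lambda_w\sigma(w)\bar U_w}\,\Big|\,\bar N=k\Big]\,
e^{-\sum_w\lambda_w^2\sigma^2(w)/2+O(n^{-1/2})},
$$

where the remainder is uniform in $k$ and $\theta$. Draw $\theta$ uniformly from the rectangle. By (10), this ratio evaluated at $k=\bar N$ tends to one in probability for each $\lambda$.

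Convergence of moment generating functions to a nondegenerate Gaussian one at all rational points implies weak convergence, and hence uniform convergence over half-planes. The variances lie in a compact subset of $(0,\infty)$. By a subsequence argument, finitely many $\lambda$ therefore control the half-plane distance to any fixed accuracy. So the half-plane distance between $\mathcal N(0,I_2)$ and the law of $\bar U$ given $(\theta,\bar N)$ tends to zero in probability.

Let $\beta(k)$ be the unit vector in the direction of $(\sigma(1)/\sqrt{k_1},-\sigma(2)/\sqrt{k_2})$. The conclusion of the theorem then holds for $\bar Z=\beta(\bar N)\cdot\bar U$.

**Removing the rounding.** When both counts are at least $n$ and $n$ is large, $N_T(w)\le\bar N_w\le(1+2\epsilon)N_T(w)$. Given the observed data, the unrevealed entries are fresh independent draws. Their standardized sum between these two counts, divided by $\sqrt{N_T(w)}$, has conditional second moment at most $2\epsilon$.

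The statistic computed with the true variances thus differs from $\bar Z$ by at most $C\epsilon\|\bar U\|$ plus a term with second moment at most $4\epsilon$. The sample variances are consistent by the strong law. Consequently,

$$
\limsup_T\int P_\theta\big(|Z_T^\Delta-\bar Z|>\epsilon^{1/4}\big)\,d\theta\le C\sqrt\epsilon,
$$

with $C$ independent of $\epsilon$. The integral in Theorem 6 has upper limit at most $C\epsilon^{1/4}$. Letting $\epsilon\to0$ completes the proof. ∎
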